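# Range Sums and Join Variance of the Extended Hamming Scheme from One Character Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rusu and Dobra showed that the extended Hamming scheme (EH3) has closed-form sums over aligned intervals. They also argued that, on average over the data, it estimates the size of a join as well as a 4-wise independent scheme. We derive both properties from one character sum. The range-sum formula takes one calculation, with no induction and no case analysis. Applied to a whole domain of size $4^n$, it shows that the off-diagonal products of the signs add up to zero for every seed. This determines the average variance without computing any fourth moment of EH3, provided one relation is fixed and the frequencies of the other satisfy that $E[s_ks_l]$ is the same for all $k\ne l$. Under this assumption the average variance is at most that of a 4-wise independent scheme. The resulting identity replaces the approximate variance formula of Rusu and Dobra, which is not exact as printed.

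## 1. INTRODUCTION

An AMS-sketch [2, 3] summarizes a relation by a randomly signed sum of its frequencies. The usual analysis needs 4-wise independent signs. When the input consists of intervals, the signs must also be easy to add up over a range. Feigenbaum et al. [5] introduced EH3, which is only 3-wise independent, proved that it is range-summable, and used it to approximate $L^1$-differences. A later approach to range-summation, based on a different generator, is given by Meng et al. [7].

Rusu and Dobra [9] recommend EH3 for size of join estimation in general. Their main result has two parts.

The first part is an explicit formula for the sum over an aligned interval of length $4^j$ (their Theorem 2). Its proof is deferred to an extended version.

The second part is an average-case comparison with 4-wise independent schemes (their Section 5.3.3). They expand the variance over quadruples of keys and classify the quadruples. They then count the two signs that occur, using a recurrence with a 64-case base, and remove the repeated keys. Finally, they model two deterministic quantities as independent random variables.

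We obtain the second part as a short consequence of the first. Our contributions are:

- We prove the range-sum formula for every seed and every aligned interval by summing over the even-position bits of the key first (Theorem 1).

- We compute the average variance exactly on domains of size $4^n$, when $r$ is fixed and $E[s_ks_l]$ is the same for all $k\neq l$ (Theorem 2). It equals the average of $\sum_{i<j}(r_is_j-r_js_i)^2$, whereas 4-wise independence gives $\sum_{i<j}(r_is_j+r_js_i)^2$. The proof needs no classification of quadruples, no recurrence and no modeling step. Zero variance on uniform data is a special case.

- We extend the comparison to correlated relations, including self-joins, whose keys are relabeled by a common random permutation (Proposition 1). The same argument yields the counts of [9] in closed form.

We do not prove Equation (12) of [9] literally, because it can give a negative variance. Section 5.4 shows this and gives the exact counterpart.

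The calculation in Theorem 1 is the classical evaluation of the Walsh transform of the inner-product bent function, from the theory of Rothaus [8] and McFarland [6]. We claim no novelty for that calculation. The main simplification is its use in place of the fourth-moment analysis. Our comparison of proofs refers to the text of [9]. We have not compared them line by line with [5] or with the journal version [10].

Section 2 fixes notation and Section 3 defines the scheme. Section 4 treats range sums, Section 5 treats the variance, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Random Sketches

The domain is $I=\{0,\dots,N-1\}$, where $N=4^n$ and $n\ge1$. Two relations $R$ and $S$ have nonnegative frequency vectors $r$ and $s$, and their size of join is $J=\sum_i r_is_i$. Given random signs $\xi_i\in\{\pm1\}$, put

$$X_R=\sum_i r_i\xi_i,\qquad X_S=\sum_i s_i\xi_i,\qquad X=X_RX_S .$$

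We write $E_\xi$ and $\mathrm{Var}$ for the expectation and variance over the signs, and $\|r\|^2=\sum_i r_i^2$. Sums over $i\ne j$ run over ordered pairs. If $E_\xi[\xi_i\xi_j]=0$ for all $i\ne j$, then expanding the products gives

$$E_\xi[X]=J,\qquad E_\xi[X_R^2]=\|r\|^2. \tag{1}$$

### 2.2 Abstract Algebra

Exponents of $-1$ are computed in $GF(2)$. Keys are identified with their bit vectors, and $\oplus$ is bitwise XOR. The only algebraic fact needed for the two theorems is the character sum

$$\sum_{x\in GF(2)^d}(-1)^{x\cdot v}=\begin{cases}2^d,& v=0,\\ 0,& v\ne0.\end{cases} \tag{2}$$

Indeed, if $v_t=1$, then flipping $x_t$ pairs off terms of opposite sign.

### 2.3 Dyadic Intervals

A *block* is an interval $[q4^j,(q+1)4^j)$ with $0\le j\le n$ and $0\le q<4^{n-j}$. Any interval of length $L$ in $I$ is the disjoint union of the maximal blocks it contains.

There are at most six of these of each size. The parent of a maximal block other than $I$ sticks out of the interval, so it contains one of the two end-points, and at most three of its children lie inside the interval. The cover therefore has $O(1+\log L)$ blocks. It is found from left to right by always taking the largest block that fits.

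## 3. GENERATING SCHEME

The EH3 seed consists of a uniform bit $c$ and an independent uniform vector $\sigma\in GF(2)^{2n}$. For a key with bits $i_0,\dots,i_{2n-1}$, least significant first,

$$\xi_i=(-1)^{c+\sigma\cdot i+h(i)},\qquad h(i)=\sum_{t=0}^{n-1}(i_{2t}\vee i_{2t+1}). \tag{3}$$

For $i\ne j$, the product $\xi_i\xi_j$ is a fixed sign times $(-1)^{\sigma\cdot(i\oplus j)}$. It has mean zero by (2), so (1) holds for EH3.

## 4. FAST RANGE-SUMMATION

Let $Z_j$ be the number of indices $t<j$ with $\sigma_{2t}=\sigma_{2t+1}=0$. This is the quantity $\#ZERO$ of [9], counted over the $j$ lowest pairs of seed bits.

**Theorem 1** ([9, Theorem 2]). *For every seed and every block,*

$$\sum_{q4^j\le i<(q+1)4^j}\xi_i=(-1)^{Z_j}\,2^j\,\xi_{q4^j}. \tag{4}$$

**Proof.** A key in the block is determined by its $2j$ lowest bits. For $t<j$, put

$$x_t=i_{2t},\qquad y_t=i_{2t+1},\qquad a_t=1+\sigma_{2t},\qquad b_t=1+\sigma_{2t+1}.$$

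Since $x_t\vee y_t=x_ty_t+x_t+y_t$ in $GF(2)$, definition (3) gives

$$\xi_i=\xi_{q4^j}\,(-1)^{x\cdot y+a\cdot x+b\cdot y}.$$

Sum over $x$ first. By (2), only $y=a$ survives:

$$\sum_{y}(-1)^{b\cdot y}\sum_x(-1)^{x\cdot(y+a)}=2^j(-1)^{a\cdot b}.$$

Finally, $a_tb_t=1$ exactly when $\sigma_{2t}=\sigma_{2t+1}=0$, so $(-1)^{a\cdot b}=(-1)^{Z_j}$. □

Once $Z_0,\dots,Z_n$ have been tabulated for the seed, each block costs one evaluation of $\xi$. By Section 2.3, an interval of length $L$ costs $O(1+\log L)$ evaluations. Keys with an odd number of bits can be padded with a leading zero.

## 5. SIZE OF JOIN USING SKETCHES

### 5.1 Variance for Four-Wise Independent Schemes

We recall the benchmark from [2]. For any signs,

$$X-J=\sum_{i<j}(r_is_j+r_js_i)\,\xi_i\xi_j .$$

When the signs are uniform and 4-wise independent, the products $\xi_i\xi_j$ with $i<j$ are orthonormal and have mean zero. The variance is then

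$$V_4=\sum_{i<j}(r_is_j+r_js_i)^2. \tag{5}$$

After expansion, this is Equation (11) of [9].

### 5.2 Variance for EH3

Take $j=n$ in Theorem 1. It gives $(\sum_i\xi_i)^2=N$. The diagonal terms of this square already add up to $N$, so

$$\sum_{k\ne l}\xi_k\xi_l=0\qquad\text{for every seed.} \tag{6}$$

The analysis in [9] assumes that the frequencies of $S$ are uncorrelated with those of $R$ and with one another, and it treats the location of a frequency of $S$ as uniform. We make this precise by fixing $r$ and letting $s$ be random, with finite second moments and independent of the seed. We write $E_D$ for the average over the data and assume that

$$E_D[s_ks_l]=m\qquad\text{for all }k\ne l, \tag{7}$$

for some constant $m$.

Condition (7) holds for uncorrelated frequencies with a common mean. It also holds when an arbitrary list of frequencies, however skewed, is assigned to the keys in uniformly random order. A random $r$ independent of $s$ is covered by conditioning on $r$.

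**Theorem 2.** *Let $N=4^n$, let $r$ be fixed, and let $s$ satisfy (7). For EH3,*

$$E_D\,\mathrm{Var}(X)=E_D\sum_{i<j}(r_is_j-r_js_i)^2=E_DV_4-2m\sum_{i\ne j}r_ir_j\;\le\;E_DV_4. \tag{8}$$

**Proof.** Fix the seed and average over the data. By (7) and (6),

$$E_D[X_S^2]=E_D\|s\|^2+m\sum_{k\ne l}\xi_k\xi_l=E_D\|s\|^2 .$$

This value does not depend on the seed, and $X_R$ does not depend on $s$. Hence (1) gives

$$E_D\,\mathrm{Var}(X)=E_\xi\big[X_R^2\,E_D[X_S^2]\big]-E_D[J^2]=E_D\big[\|r\|^2\|s\|^2-J^2\big].$$

The last bracket equals $\sum_{i<j}(r_is_j-r_js_i)^2$ by Lagrange's identity. Subtracting it from (5) leaves $2\sum_{i\ne j}r_ir_js_is_j$. This quantity is nonnegative and has mean $2m\sum_{i\ne j}r_ir_j$. □

**Corollary 1** ([9, Proposition 5]). *If $N=4^n$ and both $r$ and $s$ are constant vectors, then EH3 has $\mathrm{Var}(X)=0$.*

**Proof.** A constant $s$ satisfies (7), and every $r_is_j-r_js_i$ is zero. □

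This completes the proof of the main result. The remaining subsections extend it and relate it to the formulas of [9].

### 5.3 Correlated Relations

In a self-join we have $r=s$, so $r$ cannot be held fixed while $s$ varies. Identity (6) handles this case as well. Below, $\sum^*$ denotes a sum over quadruples $(i,j,k,l)$ of distinct keys.

**Proposition 1.** *Let $N=4^n$. Fix $r$ and $s$, and relabel the keys of both by the same uniformly random permutation, independent of the seed. For EH3,*

$$E_D\,\mathrm{Var}(X)=V_4-\frac{2}{(N-2)(N-3)}\sum\nolimits^{*}r_ir_js_ks_l\;\le\;V_4 .$$

**Proof.** Fix $i\ne j$, multiply (6) by $\xi_i\xi_j$, and average over the seed. The pairs $(k,l)=(i,j)$ and $(j,i)$ contribute 1 each. Pairs that share exactly one key with $\{i,j\}$ contribute 0. Therefore

$$\sum_{k\ne l,\ \ k,l\notin\{i,j\}}E_\xi[\xi_i\xi_j\xi_k\xi_l]=-2. \tag{9}$$

So the mean of $E_\xi[\xi_i\xi_j\xi_k\xi_l]$ over all quadruples of distinct keys is $-2/((N-2)(N-3))$.

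Now expand $X^2$. A product of four signs with a repeated key reduces to a product of two signs, so it has the same mean as under 4-wise independence. Thus, for a given permutation $\pi$,

$$\mathrm{Var}(X)=V_4+\sum\nolimits^{*}r_ir_js_ks_l\,E_\xi[\xi_{\pi(i)}\xi_{\pi(j)}\xi_{\pi(k)}\xi_{\pi(l)}],$$

where $V_4$ does not depend on $\pi$. A uniform $\pi$ sends each quadruple of distinct keys to a uniform such quadruple. Averaging over $\pi$ gives the claim. □

### 5.4 Comparison with the Earlier Analysis

**The counts.** By (2) and (3), $E_\xi[\xi_i\xi_j\xi_k\xi_l]$ vanishes unless $l=i\oplus j\oplus k$. In that case it equals $(-1)^{g(i,j,k)}$, where

$$g(i,j,k)=h(i)+h(j)+h(k)+h(i\oplus j\oplus k).$$

This is Proposition 3 of [9].

Let $z_n$ and $y_n$ count the triples on which $g$ is 0 and 1, respectively. Exactly $N-2$ terms of (9) are nonzero, so $(-1)^g$ has mean $-2/(N-2)$ over triples of distinct keys. On the other $3N^2-2N$ triples, $g=0$. Hence

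$$z_n-y_n=3N^2-2N-2N(N-1)=N^2,\qquad z_n+y_n=N^3 .$$

It follows that $z_n=(64^n+16^n)/2$ and $y_n=(64^n-16^n)/2$. These are the solutions of the recurrence in Proposition 4 of [9].

**The variance formula.** The ratio in Equation (12) of [9] is the mean $-2/(N-2)$ just found. That equation therefore reads

$$\mathrm{Var}(X)=V_4-\frac{2\,(\sum_ir_i)^2(\sum_is_i)^2}{N(N-2)}. \tag{10}$$

It cannot be exact. For $N=4$ and all frequencies equal to 1, its right side is $24-64=-40$, while the variance is 0. Its derivation applies a coefficient computed for distinct keys to a sum that includes repeated keys.

For a fixed list $s$ assigned to the keys in random order, $m=\sum_{k\ne l}s_ks_l/(N(N-1))$. Theorem 2 then gives the exact counterpart of (10):

$$E_D\,\mathrm{Var}(X)=E_DV_4-\frac{2\big((\sum_i r_i)^2-\|r\|^2\big)\big((\sum_i s_i)^2-\|s\|^2\big)}{N(N-1)}. \tag{11}$$

The subtracted terms in (10) and (11) have ratio tending to 1 when $N\to\infty$ and the largest frequency of each relation is a vanishing fraction of its size.

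**The need for averaging.** As noted in [9], some inputs are bad for EH3. For an explicit one, let $r=s$ be the indicator of the $M=2^n$ keys whose odd-position bits are all zero. In the notation of Theorem 1 with $j=n$, we have $X_R=\xi_0\sum_x(-1)^{a\cdot x}$. So $X=M^2$ with probability $1/M$, and $X=0$ otherwise. Then $\mathrm{Var}(X)=M^2(M-1)$, while $V_4=2M(M-1)$. The comparison therefore fails without an assumption on the data.

**The negative results.** Theorems 3 and 4 of [9] assert that certain other schemes are not fast range-summable. We neither use nor reprove them, and they do not hold as stated.

- For BCH5, squaring in a binary field is linear, so the bits of $i^3=i\cdot i^2$ are quadratic in the bits of $i$. The polynomial-time algorithm for counting zeros of quadratic polynomials over $GF(2)$ [4] therefore applies.
- For linear polynomials modulo an odd prime $p$, the residue $z\bmod p$ is even exactly when $(\frac{p+1}{2}z\bmod p)<p/2$. Range-summation thus reduces to counting the terms of an arithmetic progression modulo $p$ that fall in an interval. This takes logarithmically many arithmetic steps [1].

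## 6. CONCLUSIONS

One character sum gives the EH3 range-sum formula. Over a whole domain of size $4^n$, that formula forces $\sum_{k\ne l}\xi_k\xi_l=0$ for every seed. Under assumption (7), this identity and the vanishing of pairwise correlations determine the average variance, and show that it is at most the 4-wise independent variance. The variance proof uses nothing else about EH3, so it applies to any family of signs with these two properties.
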